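# Contextual Bandits Are Equivalent to Subgroup Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

Oracle-based contextual bandit algorithms commonly estimate rewards or treatment effects. Both tasks can be polynomially harder than the bandit problem they serve. We identify a task that is no harder and no easier: *subgroup identification*, in which a randomized trial separates the contexts whose effect lies above a given interval from those whose effect lies below it. For every effect class closed under shifts, contractions and sign changes, we give efficient black-box reductions in both directions. For a fixed number of arms they lose only logarithmic factors. In particular, any algorithm for one treatment with a known control reward can be converted into an algorithm for $K$ arms with an adversarial confounder. The reduction also determines the minimax regret of every such class. When the level sets of the effects have VC dimension $d$, it attains the optimal regret $\tilde O(K\sqrt{dT})$ with a number of classification calls that is polylogarithmic in $T$.

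## 1 INTRODUCTION

We consider stochastic contextual bandits, where a learner repeatedly sees a context, picks one of $K$ arms, and tries to keep its cumulative regret small. General-purpose algorithms hand the statistical work to an oracle, usually one for reward regression (Foster and Rakhlin, 2020; Simchi-Levi and Xu, 2022). Carranza et al. (2023) pointed out that this asks for too much. The part of the reward shared by all arms, which they call the *confounder*, has no bearing on the decision, so they used an oracle for heterogeneous treatment effects instead. The question behind their paper remains: how much does a contextual bandit have to learn?

Treatment effect estimation still asks for too much. Suppose there are two arms and the effect is an unknown monotone function of one covariate. The best squared error rate is $n^{-2/3}$ (Zhang, 2002), so these reductions guarantee regret no better than $T^{2/3}$. Yet the optimal rule is a threshold, and regret $\tilde O(\sqrt T)$ is attainable. The usual guarantee for policy learning says too little. A welfare loss of $n^{-1/2}$ allows the learner to overlook a subgroup of mass $n^{-1/2}$ that benefits greatly. Balancing this against $n$ rounds of exploration again gives $T^{2/3}$.

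The right task lies between the two. A *subgroup oracle* is given an interval of effect sizes. It screens a stream of contexts, enrolls some of them in a balanced randomized trial, and classifies contexts as lying above or below the interval. Contexts whose effect falls inside the interval may be classified either way. We prove three results about this oracle.

1. **It is necessary and sufficient** (Theorem 2). Three problems reduce to one another: subgroup identification, the one-armed bandit with a known control reward, and the $K$-armed bandit with an adversarial confounder. For fixed $K$, even knowing the confounder exactly saves only logarithmic factors in worst-case regret. This remains true among polynomial-time algorithms.
2. **A model of the ranking is enough** (Theorem 3). If a class of VC dimension $d$ contains the level sets of the effects, then $O(K^2\log^6T)$ calls to weighted classification give regret $\tilde O(K\sqrt{dT})$. This regret is optimal in $K$, $d$ and $T$.
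3. **It determines the minimax regret** (Theorem 4). The governing quantity is a shattering dimension at a single level, which can be polynomially smaller than the fat-shattering dimension that governs estimation.

The main difficulty is necessity. With a known control reward, every treated context is informative, so a bandit algorithm learns for free wherever treatment is optimal. With an unknown confounder that information has to be bought by randomizing. We charge a price for treatment, raise it in small steps, and remove the contexts that the algorithm would treat at each price. On the contexts that remain, the algorithm's own regret bound forces it to request few outcomes.

### 1.1 Related Work

**Contextual Bandits.** Reductions to regression need only $O(\log T)$ oracle calls but inherit the estimation rate of the model (Simchi-Levi and Xu, 2022; Carranza et al., 2023; Qin and Zhang, 2026). Policy-based methods avoid that rate and give $\tilde O(\sqrt{dT})$ regret for two arms and VC classes (Beygelzimer et al., 2011). The oracle-efficient method of Agarwal et al. (2014) makes on the order of $\sqrt T$ classification calls. These reductions come without a converse. Rohatgi and Foster (2025) identify minimal oracles for reinforcement learning up to polynomial factors, whereas our reductions preserve the regret rate.

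Adversarial confounders have been handled for linear effects (Greenewald et al., 2017; Krishnamurthy et al., 2018; Kim et al., 2025), and our signed outcomes come from that work. Without contexts, the Doubler reduction of Ailon et al. (2014) removes an unknown offset in a black-box manner. The one-armed problem goes back to Woodroofe (1979) and is a noisy form of apple tasting (Helmbold et al., 2000). Our algorithm uses elimination over dyadic scales (Auer, 2002) and min-wise hashing (Broder, 1997).

**Subgroup Identification.** Level sets of treatment effects are studied by Reeve et al. (2023) and Bonvini et al. (2023). Trials that choose whom to enroll are known as adaptive enrichment designs (Simon and Simon, 2013). Our classification calls are empirical welfare maximization with a treatment cost (Kitagawa and Tetenov, 2018). Langford and Zadrozny (2005) vary such a cost to recover a regression function. Our price sweeps are also related to reliable learning (Kalai et al., 2012) and to fast rates under abstention (Bousquet and Zhivotovskiy, 2021). The dimension in Theorem 4 is from Alon et al. (1997).

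## 2 PRELIMINARIES

**Learning Setting.** There are $K$ arms and a known horizon $T$, with $2\le K\le T$. In round $t$, a context $x_t\in\mathcal X$ is drawn from an unknown distribution $D$, independently of the past. The learner plays an arm $a_t$ and receives $r_t\in[0,1]$. Given the past, the context and the learner's randomization, the reward has mean
$$g^*(x_t,a_t)+h_t(x_t).$$
The confounder $h_t$ is arbitrary and may depend on everything that happened before round $t$. With $\Delta(x,a)=\max_b g^*(x,b)-g^*(x,a)$, the regret is
$$\mathrm{Reg}(T)=\mathbb E\sum_{t=1}^T\Delta(x_t,a_t).$$

**Treatment Effect Classes.** The effect of arm $b$ relative to arm $a$ is $\tau_{ba}=g^*(\cdot,b)-g^*(\cdot,a)$. In the *$K$-armed problem over $\mathcal G$*, every $\tau_{ba}$ with $a\ne b$ belongs to a known class $\mathcal G$ of functions $\mathcal X\to[-1,1]$.

We call a nonempty class $\mathcal G$ *affine* if $\lambda\tau+c\in\mathcal G$ whenever $\tau\in\mathcal G$ and $|\lambda|+|c|\le1$. Such a model is unaffected by relabeling the arms, shrinking the outcome or charging for treatment. Convex symmetric classes containing the constant $1$ are affine. So are many nonconvex classes, including trees of a given depth and single-index models with an unknown monotone link.

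**The One-Armed Problem.** Here a control arm always pays $1/2$, and a treatment arm pays a Bernoulli reward with mean $1/2+u(x)$. The function $u$ belongs to
$$\mathcal G^\circ=\{\pm(\tau-c)/4:\ \tau\in\mathcal G,\ |c|\le1\}.$$
There is no confounder, so this is an ordinary bandit problem with a realizable reward model. If $\mathcal G$ is affine, then $\mathcal G^\circ\subseteq\mathcal G$.

**Additional Notation.** Put $L=\lceil\log_2T\rceil$. The symbols $\tilde O$ and $\tilde\Omega$ hide universal constants and fixed powers of $L$. An algorithm *has regret $R$* if $\mathrm{Reg}(T)\le R$ on every instance, for every context distribution. By drawing its randomness in advance, any algorithm fixes a decision rule before it sees $x_t$. Measurability is assumed throughout.

## 3 SUBGROUP IDENTIFICATION ORACLE

### 3.1 Error, Enrollment, and Cost

A *trial* presents up to $T$ independent contexts from an unknown distribution $P$. Each context $x$ may be *enrolled* on arrival. Enrollment reveals an independent outcome $Y\in\{-1,1\}$ with mean $\tau(x)$.

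For an interval $I=[c,c+\gamma]\subseteq[-1,1]$, the *error* of a set $S$ on a region $U$ is
$$\mathrm{err}_I(S;U)=P(x\in U\cap S,\ \tau(x)\le c)+P(x\in U\setminus S,\ \tau(x)\ge c+\gamma).$$
We write $\mathrm{err}_I(S)$ when $U=\mathcal X$. A *subgroup oracle* receives $I$, runs a trial, and holds a set $S_N$ after $N$ contexts.

**Assumption 1.** There are functions $\xi$ and $\kappa$ with the following property. For every $P$, every $\tau\in\mathcal G$ and every interval $I$ of length $\gamma\le1$,
$$\mathbb E\,\mathrm{err}_I(S_N)\le\frac{\xi(\gamma)}{N+1}\qquad(0\le N\le T),$$
and the oracle enrolls at most $\kappa(\gamma)$ contexts in expectation.

The *cost* of the oracle is $\sup_{0<\gamma\le1}\gamma\max\{\xi(\gamma),\kappa(\gamma)\}$. Thus mistakes and enrollments are both charged at the width of the interval. An offline method may simply enroll everyone, in which case $\kappa=T$.

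### 3.2 Price Sweeps

Our oracles are built from a weaker procedure. It only has to be accurate relative to the mass of contexts above the lower end of the interval.

A *peeling step* of width $\gamma'$ and slack $\mu$ takes an interval $[c,c+\gamma']$, a possibly random region $U$, and a number $m\ge\mu$ satisfying
$$\mathbb E\,P(x\in U,\ \tau(x)>c)\le m.\tag{1}$$
Using fresh contexts, it returns a set whose expected error on $U$ for that interval is at most $m/5+\mu$.

**Proposition 1.** *Suppose $L\mu\le1$, and peeling steps of width $\gamma/(2L)$ and slack $\mu$ are available for $\tau$ and for $-\tau$. For any interval $I$ of length $\gamma$, a total of $2L^2$ such steps, each with $m\in[\mu,6]$, produce a set $S$ with $\mathbb E\,\mathrm{err}_I(S)\le6/T+8L\mu$.*

### 3.3 Oracle Constructions

The first construction uses a bandit algorithm as a black box.

**Proposition 2.** *For any class $\mathcal G$, an algorithm with regret $R\ge1$ for the one-armed problem yields a subgroup oracle with $\xi(\gamma),\kappa(\gamma)=O(L^4R/\gamma)$.*

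The other two constructions are offline. A *classification call* to a class $\mathcal H$ of sets returns a maximizer over $H\in\mathcal H$ of $\sum_tz_t\mathbf 1\{x_t\in H\}$, for given real weights $z_t$. The *welfare gap* of $\mathcal H$ is
$$\beta_P(\tau)=\sup_{|c|\le1}\ \inf_{H\in\mathcal H}\ \mathbb E_P\big[(\tau(x)-c)_+-(\tau(x)-c)\mathbf 1\{x\in H\}\big].$$
It vanishes when $\mathcal H$ contains the level sets $\{\tau>c\}$, which is a condition only on how $\tau$ ranks the contexts.

The *level dimension* $V_\gamma$ of $\mathcal G$ is the supremum of the integers $d$ with the following property. There are points $x_1,\dots,x_d$ and a single number $c$ such that, for every $E\subseteq\{1,\dots,d\}$, some $\tau\in\mathcal G$ has $\tau(x_i)\ge c+\gamma$ for $i\in E$ and $\tau(x_i)\le c$ for $i\notin E$.

**Proposition 3.**

*(a) If $\mathcal H$ has VC dimension at most $d$, where $d\ge1$, there is an oracle that makes $O(L^3)$ classification calls and satisfies, for all $P$ and $\tau$,*
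$$\mathbb E\,\mathrm{err}_I(S_N)\le\tilde O\Big(\frac d{\gamma^2(N+1)}+\frac{\beta_P(\tau)}\gamma\Big).$$

*(b) Every class $\mathcal G$ has an oracle with $\xi(\gamma)=\tilde O\big((1+V_{\gamma/(20L)})/\gamma^2\big)$.*

Appendix A proves Propositions 1–3.

### 3.4 Benefits for Contextual Bandits

Suppose the arms still under consideration are within about $\gamma$ of optimal. Enrolling $n$ contexts then costs regret $\gamma n$. If a fraction $d/(\gamma^2n)$ of contexts is misclassified, the mistakes cost $dT/(\gamma n)$. The best choice of $n$ makes both terms $\sqrt{dT}$, whatever the value of $\gamma$.

A bandit therefore needs fine resolution only near effect size zero, and a constant number of thresholds per dyadic scale is enough. Estimating the effect to accuracy $\gamma$ resolves all $1/\gamma$ thresholds. This accounts for the gap between $\sqrt T$ and $T^{2/3}$ for monotone effects.

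## 4 ALGORITHM

Algorithm 1 maintains nested *menus* $A_0(x)\supseteq A_1(x)\supseteq\cdots$ of candidate arms. Its inputs are a subgroup oracle, a number of scales $1\le J\le L$, and caps $N_0,\dots,N_{J-1}\in\{1,\dots,T\}$. Put $\gamma_j=2^{-j}$ and $w_j=\gamma_j/8$.

> **Algorithm 1: Subgroup Elimination**
>
> Let $\pi$ be any policy. For epochs $m=0,1,\dots$:
> 1. Let $A_0(x)$ contain all arms.
> 2. For $j=0,\dots,J-1$, run a block of $2^m$ rounds:
>    - At the start, draw a uniformly random ordering of the arms and open fresh trials.
>    - In each of the first $\min\{2^m,N_j\}$ rounds, route $x_t$ to a trial if $|A_j(x_t)|\ge2$.
>    - If a trial enrolls $x_t$, randomize between its two arms. In every other round, play $\pi(x_t)$.
>    - At the end, define $A_{j+1}$ by (3).
> 3. Let $\pi(x)$ be the lowest-numbered arm of $A_J(x)$.

**Routing.** The *reference arm* at $x$ is the member of $A_j(x)$ that comes first in the random ordering. There is one trial for each tuple $(i,a,b,l)$ with $1\le i\le\lceil\log_2K\rceil$, distinct arms $a,b$, and $l\in\{0,\dots,15\}$. It runs the oracle for $\tau_{ba}$ on the interval
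$$[-\gamma_j+lw_j,\ -\gamma_j+(l+1)w_j].$$
A context is routed by setting $i=\lceil\log_2|A_j(x)|\rceil$, taking $a$ to be its reference arm, and drawing $b\in A_j(x)\setminus\{a\}$ and $l$ uniformly. The random ordering ensures that large menus use few distinct reference arms, which gives the optimal dependence on $K$ in Theorem 3.

**Outcomes.** For an enrolled context, draw a fair sign $\sigma$. Play $b$ if $\sigma=1$ and $a$ otherwise. Then draw $Z\sim\mathrm{Bernoulli}(r_t)$ and report
$$Y=\sigma(2Z-1).\tag{2}$$

**Elimination.** Let $S_{i,a,b,l}$ be the final set of each trial. With $i$ and $a$ determined by $x$ as above, put $\hat\tau_a(x)=0$, and for the other arms of the menu put
$$\hat\tau_b(x)=-\gamma_j+w_j\sum_{l=0}^{15}\mathbf 1\{x\in S_{i,a,b,l}\}.$$
The next menu is
$$A_{j+1}(x)=\Big\{b\in A_j(x):\ \hat\tau_b(x)\ge\max_{b'\in A_j(x)}\hat\tau_{b'}(x)-2w_j\Big\}.\tag{3}$$
Menus are evaluated only at observed contexts.

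## 5 MAIN RESULTS

**Theorem 1 (Reduction).** *For any class $\mathcal G$ and any oracle satisfying Assumption 1, Algorithm 1 has*
$$\mathrm{Reg}(T)\le2^{-J}T+\tilde O\Big(1+\max_{j<J}\ w_j\Big[\frac{K^2\,\xi(w_j)\,T}{N_j}+\min\{N_j,\,K^2\kappa(w_j)\}\Big]\Big).$$

For offline oracles, the caps control the amount of exploration.

**Corollary 1.** *Let $d\ge1$ and $\epsilon=K\sqrt{d/T}$. If $\xi(\gamma)=\tilde O(d/\gamma^2)$ for all $\gamma\ge\epsilon/8$, then Algorithm 1 can be tuned to have regret $\tilde O(K\sqrt{dT})$.*

Our main theorem shows that the reduction can be reversed.

**Theorem 2 (Equivalence).** *Let $\mathcal G$ be affine and let $R\ge1$.*

1. *A $K$-armed algorithm with regret $R$ yields a one-armed algorithm with regret $R$.*
2. *A one-armed algorithm with regret $R$ yields a subgroup oracle of cost $\tilde O(R)$.*
3. *A subgroup oracle of cost $R$ yields a $K$-armed algorithm with regret $\tilde O(K^2R)$ against every confounder.*

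*Parts 2 and 3 hold for arbitrary $\mathcal G$. Their composition runs at most one round of a copy of the one-armed algorithm per round, and makes $\tilde O(K)$ evaluations per round of decision rules that such copies have produced.*

No assumption is made on how $R$ grows with $T$ or on how the given algorithm works. Nie and Wager (2021) showed that one particular estimator can match the rate it would have if its nuisance functions were known. Theorem 2 gives a property of this kind to every bandit algorithm over an affine class.

The next result requires no model of effect sizes.

**Theorem 3 (Ranking models).** *Let $\mathcal H$ have VC dimension at most $d$, where $d\ge1$, and let $\beta=\max_{a\ne b}\beta_D(\tau_{ba})$. Without knowing $\beta$, Algorithm 1 attains*
$$\mathrm{Reg}(T)=\tilde O\big(K\sqrt{dT}+K^2\beta T\big)$$
*with $O(K^2L^6)$ classification calls.*

*Conversely, for every integer $s$ with $L\le s\le T/K^2$, there is a class $\mathcal H$ of VC dimension at most $6s+1$ such that every algorithm has regret $\Omega(K\sqrt{sT})$ on some instance with $\beta=0$.*

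Finally, we compute the common value of the three problems in Theorem 2.

**Theorem 4 (Minimax regret).** *Let $\mathcal G$ be affine, and put $\gamma_*=\inf\{\gamma>0:V_\gamma\le\gamma^2T\}$. The minimax regret of the $K$-armed problem over $\mathcal G$ is at least $\tilde\Omega(\gamma_*T)$ and at most $\tilde O(K\gamma_*T)$.*

Appendix B proves the upper bounds, and Appendix C proves the lower bounds.

**Example 1 (Unknown link).** Take $K=2$. Suppose $\tau(x)=\psi(\langle\theta,x\rangle)$, where $\theta\in\mathbb R^p$ and $\psi$ is any monotone function. The level sets are halfspaces, so Theorem 3 gives regret $\tilde O(\sqrt{pT})$. Policy-based methods reach this rate with polynomially many calls, while the estimation-based reductions guarantee at best $T^{2/3}$.

Suppose instead that $\tau=\psi\circ f$, where $f$ lies in the unit ball of $C^\alpha([0,1]^p)$ and $\psi$ is monotone and $1$-Lipschitz. A gap of $\gamma$ in $\tau$ forces a gap of $\gamma$ in $f$, so the standard dimension bound for Hölder balls gives $V_\gamma\asymp\gamma^{-p/\alpha}$. By Theorem 4, the minimax regret is $T^{(\alpha+p)/(2\alpha+p)}$ up to logarithms, as if the link were known. This is below $T^{2/3}$ whenever $\alpha>p$.

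**Limitations.** We do not know whether the factor $K^2$ in Theorem 2 is optimal. For models that share a few parameters among all arms, the $\sqrt K$ dependence of Carranza et al. (2023) is better than ours. The oracle produced by the converse chooses whom to enroll, and we do not claim an efficient equivalence with offline learning. The equivalence concerns expected regret in the worst case over context distributions, so it does not cover faster rates under margin conditions. The logarithmic factors are large, and we have not run experiments.

## 6 EXTENSIONS

**Other Treatment Effect Estimators.** Carranza et al. (2023) single out the $R$-learner because many other estimators deteriorate as assignment probabilities vanish. Every trial in Algorithm 1 is balanced, so that difficulty does not arise.

Suppose an estimator has expected squared error at most $d/n$ from $n\le T$ trial outcomes, for every $P$. Threshold it at the midpoint of the interval. Markov's inequality gives $\xi(\gamma)=O(d/\gamma^2)$, so Corollary 1 applies.

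**Misspecification.** For two arms, the bound of Carranza et al. (2023) has a linear term of order $\sqrt B\,T$. Their misspecification error satisfies $B\ge\frac14\inf_{\tau'}\mathbb E_D(\tau'-\tau)^2$, where $\tau'$ ranges over the model.

Let $\mathcal H$ contain the model's strict and non-strict level sets and their complements. The rule $\{\tau'>c\}$ loses at most $\mathbb E_D|\tau'-\tau|$, so $\beta\le2\sqrt B$. Moreover, $\beta=0$ whenever the true effect is a monotone function of a model in the class, however large $B$ is.

## 7 CONCLUSION

For a fixed number of arms and any affine effect class, contextual bandits are equivalent to subgroup identification up to logarithmic factors. Neither a model of the confounder nor accurate estimates of effect sizes are needed. The best dependence on $K$ in the black-box reduction remains open, as does an analogue for large structured action spaces.

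## A SUBGROUP ORACLE CONSTRUCTIONS

### A.1 Proof of Proposition 1

Let $c_0$ be the midpoint of $I$, and put $c_j=c_0+j\gamma/(2L)$. Then $c_L$ is the upper end of $I$. Starting from $v_0=1$, define for $1\le i,j\le L$
$$m_{i,0}=v_{i-1},\qquad m_{i,j}=\tfrac15m_{i,j-1}+\mu,\qquad v_i=2\sum_{j=1}^Lm_{i,j}.$$
We have $m_{i,j}\le5^{-j}v_{i-1}+\frac54\mu$, and so $v_i\le\frac12v_{i-1}+\frac52L\mu$. Hence $v_i\le2^{-i}+5L\mu$, and every $m_{i,j}$ lies in $[\mu,6]$.

We make $L$ passes. Pass $i$ starts from an undecided region $W_{i-1}$ with $\mathbb EP(W_{i-1})\le v_{i-1}$, where $W_0=\mathcal X$.

*Upward sweep.* Put $U_0=W_{i-1}$. For $j=1,\dots,L$, apply a peeling step with interval $[c_{j-1},c_j]$, region $U_{j-1}$ and bound $m_{i,j-1}$. Call its output $H_j$, and put $U_j=U_{j-1}\setminus H_j$.

Condition (1) holds for $j=1$. Whenever it holds at step $j$,
$$\mathbb EP(U_{j-1}\cap H_j\cap\{\tau\le c_{j-1}\})+\mathbb EP(U_j\cap\{\tau\ge c_j\})\le m_{i,j},$$
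and the second term gives (1) at step $j+1$. Since $c_0\le c_{j-1}$, we conclude that
$$\mathbb EP(U_L\cap\{\tau\ge c_L\})\le m_{i,L},\qquad \mathbb EP\big((W_{i-1}\setminus U_L)\cap\{\tau\le c_0\}\big)\le v_i/2.\tag{4}$$

*Downward sweep.* Run the same procedure on $W_{i-1}$ for $-\tau$ and $-I$, and call its final region $U_L'$. It satisfies the mirror image of (4).

*Decisions.* Exclude $U_L$ from $S$, include $U_L'\setminus U_L$ in $S$, and put $W_i=W_{i-1}\setminus(U_L\cup U_L')$. By the first inequality of (4) and its mirror image, these decisions contribute expected error at most $2m_{i,L}$.

Every context has $\tau\le c_0$ or $\tau\ge c_0$. The second inequality and its mirror image therefore give $\mathbb EP(W_i)\le v_i$.

After the last pass, exclude $W_L$ from $S$. The total expected error is at most
$$v_L+2\sum_{i=1}^Lm_{i,L}\le2^{-L}+12L\,5^{-L}+\tfrac{15}2L\mu\le\frac6T+8L\mu.\qquad∎$$

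### A.2 Fixed Sample Sizes Suffice

Suppose that for each given $N\le T$ there is a procedure that uses at most $N$ contexts, has expected error at most $\xi/N+e$ with $\xi\ge1$, and enrolls at most $\kappa$ contexts in expectation. Run it successively with $N=1,2,4,\dots$, always holding the last completed output.

After $N'\ge1$ contexts, the last completed run has size at least $(N'+1)/4$. The expected error is thus at most $4\xi/(N'+1)+e$, a bound that is trivial for $N'=0$. At most $L+1$ runs are started, so the expected enrollment is at most $(L+1)\kappa$.

Below we therefore fix $N$, and we put $\gamma'=\gamma/(2L)$.

### A.3 Proof of Proposition 2

Let $n=\lfloor N/(2L^2)\rfloor$ and $\mu=40R/(\gamma'n)$. If $n=0$ or $L\mu>1$, the required error bound is trivial and we enroll nobody.

Otherwise, implement a peeling step with inputs $[c,c+\gamma']$, $U$ and $m\in[\mu,6]$ as follows. Put $c'=c+\gamma'/2$ and $u=(\tau-c')/4\in\mathcal G^\circ$. Screen
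$$M=\lceil40R/(\gamma'm)\rceil\le n$$
contexts, and pass those in $U$ to a fresh copy of the one-armed algorithm.

- If it chooses control, return $1/2$.
- If it chooses treatment, enroll the context and return a Bernoulli variable with parameter $1/2+(Y-c')/4$.

Given $U$, this is an exact simulation of an initial segment of the one-armed problem with effect $u$ and context law $P(\cdot\mid U)$. Gaps are nonnegative and $M\le T$, so its expected regret is at most $R$. Thus, if $H_t$ is the set that the algorithm would treat just before screening the $t$-th context,
$$\sum_{t=1}^M\mathbb E\int_{U\cap(H_t\triangle\{u>0\})}|u|\,dP\le R.$$

*Error.* Output $H_t$ for a uniformly random $t$. Every context counted by the error has $|u|\ge\gamma'/8$. The expected error on $U$ is therefore at most $8R/(\gamma'M)\le m/5$.

*Enrollment.* By (1), at most $Mm$ screened contexts in expectation lie in $U$ and have $\tau>c$. Each enrolled context with $\tau\le c$ costs the one-armed algorithm at least $\gamma'/8$. The expected enrollment is therefore at most
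$$Mm+8R/\gamma'\le48R/\gamma'+6.$$

Replacing $Y$ by $-Y$ gives a peeling step for $-\tau$, since $\mathcal G^\circ$ is symmetric. Proposition 1 uses at most $2L^2n\le N$ contexts. It gives expected error $O(L^4R/(\gamma N))$ and expected enrollment $O(L^3R/\gamma)$. Section A.2 completes the proof. ∎

### A.4 Proof of Proposition 3

Let $n=\lfloor N/(4L^2)\rfloor$. The claims are trivial if $n=0$, and also if the slack found below exceeds $1/L$. The letter $C$ denotes universal constants.

**A peeling step from classification.** Given $[c,c+\gamma']$ and $U$, put $c'=c+\gamma'/2$. Enroll $n$ contexts, and return the output $\hat H$ of a classification call with weights $z_t=(Y_t-c')\mathbf 1\{x_t\in U\}$.

Condition on $U$ and define
$$\rho=P(U\cap\{\tau>c\}),\qquad \mathcal L(H)=\int_{U\cap(H\triangle\{\tau>c'\})}|\tau-c'|\,dP.$$
Then $\mathbb E[z\mathbf 1_H]$ equals a constant minus $\mathcal L(H)$, and
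$$\mathrm{err}(H;U)\le2\mathcal L(H)/\gamma',\qquad P(H\cap U)\le\rho+2\mathcal L(H)/\gamma'.\tag{5}$$

We use the relative deviation bound of Vapnik and Chervonenkis (see Boucheron et al., 2005, Theorem 5.1). For a class of events of VC dimension at most $d$, put $\ell=d\log(2n)$. With probability at least $1-1/(2n)$, the empirical frequency of each event $E$ in the class differs from $\Pr(E)$ by at most $C\big(\sqrt{\Pr(E)\ell/n}+\ell/n\big)$.

Apply this to the events $\{x\in H\cap U,\ Y=y\}$ for each $y=\pm1$, and then use the AM–GM inequality. With probability at least $1-1/n$, every $H\in\mathcal H$ satisfies
$$\Big|\frac1n\sum_tz_t\mathbf 1_H(x_t)-\mathbb E[z\mathbf 1_H]\Big|\le\frac{\gamma'}{100}P(H\cap U)+\frac{C\ell}{\gamma'n}.$$
By the optimality of $\hat H$ and (5), every $H\in\mathcal H$ then satisfies
$$\mathcal L(\hat H)\le\mathcal L(H)+\frac{\gamma'\rho+\mathcal L(\hat H)+\mathcal L(H)}{50}+\frac{C\ell}{\gamma'n}.$$
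Rearrange, apply (5) again, and absorb the failure probability. This gives
$$\mathbb E\big[\mathrm{err}(\hat H;U)\mid U\big]\le\frac\rho{20}+\frac3{\gamma'}\inf_{H\in\mathcal H}\mathcal L(H)+\frac{C\ell}{\gamma'^2n}.\tag{6}$$

**Part (a).** The integrand of $\mathcal L$ is nonnegative, so $\inf_H\mathcal L(H)\le\beta_P(\tau)$. Hence (6) gives a peeling step with slack
$$\mu=\frac{3\beta_P(\tau)}{\gamma'}+\frac{C\ell}{\gamma'^2n}.$$
The step does not use $m$, so $\mu$ need not be known. For $-\tau$, use the complements of the sets in $\mathcal H$. They have the same VC dimension and welfare gap, and the same classification call optimizes over them. Proposition 1 and Section A.2 give the claim.

**Part (b).** Let $I'=[c'-\gamma'/20,\ c'+\gamma'/20]$. Each $\tau\in\mathcal G$ defines a partial labeling of $\mathcal X$. It equals $1$ where $\tau\ge c'+\gamma'/20$, equals $0$ where $\tau\le c'-\gamma'/20$, and is undefined elsewhere. These labelings have VC dimension at most $V=V_{\gamma/(20L)}$, which we may assume is finite.

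We use the compression theorem for partial concept classes (Alon et al., 2021). It provides a reconstruction map such that every realizable sample of size at most $n$ is labeled correctly by the set reconstructed from some sequence of at most $k=\tilde O(1+V)$ of its examples and $k$ additional bits.

We may assume $n\ge2k$. Screen $n$ preliminary contexts. Let $\mathcal H$ consist of the reconstructions from all sequences of at most $k$ of them, with all choices of labels and bits. The logarithm of the number of choices is $\tilde O(k)$, which also bounds the VC dimension of $\mathcal H$.

One member of $\mathcal H$ agrees with the true partial labeling on all the preliminary contexts. A reconstruction with error $e$ on $I'$ does so with probability at most $(1-e)^{n-k}$, given the contexts it uses. By a union bound, with probability at least $1-1/n$, some $H\in\mathcal H$ has $\mathrm{err}_{I'}(H)=\tilde O(k/n)$.

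Contexts with $\tau\in I'$ have $\tau>c$, so this $H$ satisfies
$$\mathcal L(H)\le\gamma'\rho/20+2\,\mathrm{err}_{I'}(H).$$
Apply the classification step to $\mathcal H$ with $n$ new contexts. By (6), its expected error given $U$ is at most $\rho/5+\tilde O(k/(\gamma'^2n))$. The class $-\mathcal G$ has the same level dimension. Proposition 1 and Section A.2 finish the proof. ∎

## B ALGORITHM ANALYSIS

### B.1 Trials Within a Block

Condition on the history at the start of a block and on its ordering of the arms. Let $N=\min\{2^m,N_j\}$. For a fixed trial, let $\omega(x)$ be the probability that $x$ is routed to it, and put $q=\mathbb E_D\,\omega$. Trials with $q=0$ can be ignored.

**Lemma 1.** *The oracle sees a trial for $\tau_{ba}$ with context law $dP=\omega\,dD/q$, stopped after an independent $\mathrm{Binomial}(N,q)$ number of contexts.*

*Proof.* Given the past and an enrolled context $x$, the outcome (2) has mean
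$$\tfrac12\big(2g^*(x,b)+2h_t(x)-1\big)-\tfrac12\big(2g^*(x,a)+2h_t(x)-1\big)=\tau_{ba}(x).$$
Since $Y\in\{-1,1\}$, this mean determines its conditional law. The joint law of the routing indicators and the oracle's observations therefore does not involve the confounder. Contexts and routing decisions are i.i.d. across rounds, which gives the stated context law and the independent binomial length. ∎

### B.2 Per-epoch Properties

Call $x$ *good at scale $j$* if $A_j(x)$ contains an optimal arm and all its arms have gap at most $\gamma_j$. Every context is good at scale $0$. Let $F_{m,j}$ be the set of contexts that, in epoch $m$, are good at scale $j$ but not at scale $j+1$.

Menus are nested and nonempty. Considering the first scale at which $x$ fails gives
$$\Delta(x,a)\le\gamma_j+\sum_{j'<j}\gamma_{j'}\mathbf 1\{x\in F_{m,j'}\}\qquad\text{for all }a\in A_j(x).\tag{7}$$

**Lemma 2.** *If $x\in F_{m,j}$, then $x$ is misclassified by a trial to which it could be routed.*

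*Proof.* Let $x$ be good at scale $j$, and suppose no such trial misclassifies it. If its menu has one arm, that arm is optimal and is retained.

Otherwise, let $a$ be the reference arm. For any other arm $b$ of the menu, $\tau_{ba}(x)\in[-\gamma_j,\gamma_j]$ lies in the $l$-th interval for some $l$. Then $x$ belongs to all the sets with index below $l$ and to none with index above $l$. Hence $|\hat\tau_b(x)-\tau_{ba}(x)|\le w_j$.

Rule (3) therefore retains the optimal arm, and every retained arm has gap at most $4w_j=\gamma_{j+1}$. So $x$ is good at scale $j+1$. ∎

**Lemma 3.** *For every completed block,*
$$\mathbb E\,D(F_{m,j})\le\frac1T+O\Big(\frac{K^2L^2\,\xi(w_j)}{\min\{2^m,N_j\}}\Big).$$

*Proof.* Consider a trial with first index $i$. Any context that can be routed to it has a menu of size $k\in(2^{i-1},2^i]$. Thus
$$\omega(x)=\frac1{16(k-1)}\in[2^{-i-4},\,2^{-i-3}].\tag{8}$$
The $D$-mass of such contexts that the trial misclassifies is at most $2^{i+4}q$ times its error under $P$.

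For $M\sim\mathrm{Binomial}(N,q)$ we have $\mathbb E[1/(M+1)]\le1/(Nq)$. By Lemma 1 and Assumption 1, the expected misclassified mass is therefore at most
$$2^{i+4}\xi(w_j)/N.\tag{9}$$

Put $\rho_i=\lceil2^{1-i}K\ln T\rceil$. The ordering is independent of the menus. A menu of size $k>2^{i-1}$ thus misses the first $\rho_i$ arms of the ordering with probability at most $(1-k/K)^{\rho_i}\le1/T$. Contexts for which this happens have expected mass at most $1/T$.

For each $i$, the remaining contexts involve at most $16K\rho_i$ trials. Since $2^i\rho_i=O(KL)$, summing (9) over these trials and over $i\le L$ gives $O(K^2L^2\xi(w_j)/N)$. Now apply Lemma 2. ∎

### B.3 Proof of Theorem 1

Every epoch that starts has $2^m\le T$. There are therefore at most $L(L+1)$ blocks, and
$$\frac{2^m}{\min\{2^m,N_j\}}\le\frac T{N_j}.$$
Let $Q=\max_jw_jK^2\xi(w_j)T/N_j$. Lemma 3 gives, for every completed block,
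$$2^m\gamma_j\,\mathbb E\,D(F_{m,j})\le1+O(L^2Q).\tag{10}$$

*Rounds without enrollment.* Epoch $0$ contributes at most $J$. In a later epoch $m$, these rounds use the last menu of epoch $m-1$. Apply (7) at scale $J$, and bound the indicator terms by summing over all rounds of the epoch. By (10), the total regret of these rounds is at most
$$J+2^{-J}T+\sum_{m\ge1}J2^m\sum_{j<J}\gamma_j\,\mathbb E\,D(F_{m-1,j})\le2^{-J}T+\tilde O(1+Q).$$

*Rounds with enrollment.* In block $(m,j)$, these rounds use an arm of $A_j$. The block has at most $16K^2L$ trials, so its expected enrollment is at most $\min\{N_j,16K^2L\kappa(w_j)\}$.

Apply (7), again summing the indicator terms over all rounds of the block. The regret from enrollment in this block is at most
$$\gamma_j\min\{N_j,16K^2L\kappa(w_j)\}+2^m\sum_{j'<j}\gamma_{j'}\,\mathbb E\,D(F_{m,j'}).$$
The second term involves only completed blocks, and it is $\tilde O(1+Q)$ by (10). Summing over blocks proves the theorem. ∎

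### B.4 Proofs of the Remaining Upper Bounds

**Corollary 1.** The claim is trivial if $\epsilon\ge1$. Otherwise take $J=\lceil\log_2(1/\epsilon)\rceil$ and $N_j=\lceil\epsilon T/\gamma_j\rceil$. For $j<J$ we have $\gamma_j>\epsilon$, so $N_j\le T$ and $w_j>\epsilon/8$. The three terms in Theorem 1 are at most $\epsilon T$, $\tilde O(K^2d/\epsilon)$ and $\tilde O(\epsilon T)$. Each is $\tilde O(K\sqrt{dT})$. ∎

**Theorem 2.** For part 1, present $K-1$ copies of the control arm together with the treatment arm. The pairwise effects are $0$ and $\pm u$, and these belong to $\mathcal G$. Part 2 is Proposition 2. Part 3 is Theorem 1 with $J=L$ and $N_j=T$.

For the overhead, each context is routed to at most one trial. Computing its current and previous menus takes $O(KL)$ membership tests in oracle outputs. Each output, and each region used by a peeling step, is a Boolean combination of at most $2L^2$ rules of the one-armed algorithm. ∎

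**Theorem 3.** Use Proposition 3(a) with the tuning of Corollary 1. There are $O(L^2)$ blocks, $O(K^2L)$ trials per block, and $O(L^3)$ calls per trial.

It remains to carry the welfare gap through Lemma 3. By (8), the population of a trial satisfies $dP/dD\le2^{-i-3}/q$. The integrand defining the welfare gap is nonnegative, so $\beta_P(\tau_{ba})\le2^{-i-3}\beta/q$.

This adds $\tilde O(\beta/w_j)$ to (9), and hence $\tilde O(K^2\beta/w_j)$ to the bound of Lemma 3. In turn it adds $\tilde O(K^2\beta T)$ to (10) and to the regret. ∎

**Theorem 4.** An affine class contains the constants $\pm1$, so $T^{-1/2}\le\gamma_*\le2$. Put $d=(320L\gamma_*)^2T$ and $\epsilon=K\sqrt{d/T}$.

For $\gamma\ge\epsilon/8$ we have $\gamma/(20L)\ge2\gamma_*$. The level dimension is nonincreasing in its scale, so
$$1+V_{\gamma/(20L)}\le1+4\gamma_*^2T\le d.$$
Proposition 3(b) and Corollary 1 give regret $\tilde O(K\gamma_*T)$. ∎

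## C LOWER BOUNDS

### C.1 Proof of the Lower Bound in Theorem 4

Put $\gamma=\gamma_*/2$ and $d=\lceil\gamma^2T\rceil\le T$. By the definition of $\gamma_*$, we have $V_\gamma\ge d$. The functions that shatter these $d$ points could take large values that reveal their identity. We first find points that are shattered by values of comparable size, adapting a counting argument of Alon et al. (1997).

**Lemma 4.** *There are $k=\tilde\Omega(d)$ points $x_1,\dots,x_k$ with $k\ge1$, a level $c'\in[-1,1]$, and a number $s\ge\gamma/2$ with the following property. For every $\sigma\in\{\pm1\}^k$, some $\tau_\sigma\in\mathcal G$ satisfies $\sigma_i(\tau_\sigma(x_i)-c')\in[s,3s]$ for all $i$.*

*Proof.* Choose one function for each sign pattern on the $d$ shattered points, and subtract the midpoint $c_0$ of the shattering interval. The resulting values have magnitudes in $[\gamma/2,2]$. Round each magnitude down to the grid $\{2^j\gamma/2:j\ge0\}$, which has $G=O(L)$ relevant values. This gives a family $\mathcal F$ of $2^d$ vectors with distinct sign patterns.

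A *box* consists of a set of coordinates, with one positive and one negative grid value for each of them. A family *contains* the box if it realizes every combination of these values. Let $\nu(\mathcal F')$ count the boxes contained in $\mathcal F'$, including the empty box.

Suppose $\mathcal F'\subseteq\mathcal F$ has at least two vectors. At most one of them has the majority sign in every coordinate, with ties broken arbitrarily. Hence there is a coordinate $i$ in which each sign occurs at least $|\mathcal F'|/(2d)$ times. Fixing the most common value of each sign there gives subfamilies $\mathcal F_+$ and $\mathcal F_-$, each of size at least $|\mathcal F'|/(2dG)$.

Boxes contained in these subfamilies do not use coordinate $i$. A box contained in either one is contained in $\mathcal F'$. A box contained in both also extends to a box of $\mathcal F'$ that uses $i$. Therefore
$$\nu(\mathcal F')\ge\nu(\mathcal F_+)+\nu(\mathcal F_-).$$
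By induction, $\log_2\nu(\mathcal F)\ge\lfloor d/\log_2(2dG)\rfloor$.

There are at most $(1+dG^2)^r$ boxes with at most $r$ coordinates. Also, $\mathcal F$ contains a box with one coordinate. It follows that $\mathcal F$ contains a nonempty box with $\tilde\Omega(d)$ coordinates. Keep the coordinates with the most common pair of values $(y_+,-y_-)$, losing a factor of at most $G^2$.

On these coordinates, the unrounded values lie in $[y_+,2y_+]$ or $[-2y_-,-y_-]$. Take $c'=c_0+(y_+-y_-)/2$ and $s=(y_++y_-)/2$. The level $c'$ lies between two function values, so it lies in $[-1,1]$. ∎

Now put
$$\epsilon=\min\Big\{\frac\gamma8,\sqrt{\frac k{360T}}\Big\}=\tilde\Omega(\gamma_*),\qquad u_\sigma=\frac\epsilon s(\tau_\sigma-c').$$
Since $\epsilon/s\le1/4$ and $\mathcal G$ is affine, we have $u_\sigma\in\mathcal G^\circ$. Consider the one-armed problem with effect $u_\sigma$, where $\sigma$ is uniform and contexts are uniform on the $k$ points.

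The Kullback–Leibler divergence of $\mathrm{Bernoulli}(1/2+u)$ from $\mathrm{Bernoulli}(1/2)$ is at most $4u^2$. By the chain rule, the mutual information between $\sigma$ and the whole history is at most $36\epsilon^2T\le k/10$. The coordinates of $\sigma$ are independent, so their average mutual information with the history is at most $1/10$.

In any round, the learner's rule at $x_i$ is a guess of $\sigma_i$. By Fano's inequality and concavity, the average error probability of these guesses has binary entropy at least $\ln2-1/10$. That probability is therefore at least $1/4$.

Each error costs at least $\epsilon$, so the average regret is at least $\epsilon T/4$. Part 1 of Theorem 2 transfers this bound to $K$ arms. ∎

### C.2 Proof of the Lower Bound in Theorem 3

Let contexts be uniform on $n=\lceil\sqrt{sT}\rceil$ points, and put $q=\frac14\sqrt{s/T}\le1/(4K)$. Arm $0$ always pays $1/2$. Each other arm $b$ pays $\mathbf 1\{x\in E_b\}$, where each context belongs to each $E_b$ independently with probability $q$.

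Consider the first time the learner plays an arm $b\ne0$ at a given context $x$. Given the past, $x\in E_b$ has probability $q$. The expected number of later visits to $x$ is at most $T/n$, independently of this event. The expected gain over arm $0$, from this play and all later plays of $b$ at $x$, is thus at most
$$q-\frac12+\frac{qT}{2n}<0.$$
The learner's expected total reward is therefore at most $T/2$.

The optimal policy earns $T/2+\frac T2\big(1-(1-q)^{K-1}\big)$ in expectation. The average regret is consequently at least
$$TKq/8=K\sqrt{sT}/32.$$

We have $\mathbb E|E_b|\le s/2$, so a Chernoff bound gives $\Pr(|E_b|>3s)\le2^{-3s}\le T^{-3}$. Instances in which some $|E_b|$ exceeds $3s$ contribute at most $1/T$ to the average regret. Some instance with all $|E_b|\le3s$ therefore has regret $\Omega(K\sqrt{sT})$.

In such an instance, every level set of every pairwise effect has at most $3s$ points or omits at most $3s$ points. Let $\mathcal H$ be the class of all such sets. Then $\beta=0$. No member of $\mathcal H$ splits $6s+2$ points evenly, so its VC dimension is at most $6s+1$. ∎
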